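\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lin}{\ell_{\mathrm{lin}}}

\begin{document}
\title{Error Correcting Delivery for Shared Caches with Repeated Demands: Optimal Schemes for Two Demand Classes and the Asymptotic Average Rate under Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For coded caching with $\Lambda$ shared caches, Karat, Dey, Thomas and Rajan showed that the generalized independence number $\alpha$ equals the min-rank $\kappa$ when all demands are distinct, and deduced an optimal linear error correcting delivery scheme. We extend this equality to a class of ordered demands, over every field with at least $\Lambda$ elements. The class contains all but an exponentially small fraction of the demands when $\Lambda$ is fixed and the cache loads are distinct positive multiples of a growing library size. For independent requests with any common popularity distribution and any association profile, we determine the minimum average rate over all uncoded prefetchings and all delivery schemes up to a factor $1+o(1)$, over large fields, when $\Lambda$ is fixed and the error-free rate grows. A second scheme, which needs split subfiles and a large field, gives $\alpha=\kappa$ for almost all demands when $\Lambda$ grows, every cache serves $L$ users and holds at most $(1-\epsilon)L$ files, and the library size is a fixed multiple of $L$. Finally, we find the exact peak rate of a family of systems in which each subfile is cached once and no code attains $\alpha$ for the worst demand.
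\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} uses content stored near the users to make one transmission useful to several of them. When every user has its own cache, Yu, Maddah-Ali and Avestimehr \cite{YMA} found the optimal peak rate under uncoded prefetching, and the optimal average rate for uniform demands. Repeated demands are central to their result.

In the Shared Cache (SC) model, $K$ users share $\Lambda$ caches and request files from a library of size $N$. Parrinello, \"Unsal and Elia \cite{PUE} found the optimal peak rate under uncoded prefetching for $N\ge K$. Karat, Dey, Thomas and Rajan \cite{KDTR} allowed errors on the broadcast link. They proved that the index coding problem induced by distinct demands has $\alpha=\kappa$, so that concatenation with a shortest linear code is an optimal linear scheme. For repeated demands they gave bounds that differ in general. Under uniform requests, however, distinct demands are rare once $K\gg\sqrt N$.

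A shared cache behaves like one user with several requests. For that model, the peak rate is known within constant factors \cite{JTLC,ST}, and so is the average rate for Zipf exponents below one \cite{JTLC2}. The schemes of \cite{KDTR,WU} divide the requests into rounds and apply \cite{YMA} to each round. The closest exact results are those of Wan, Tuninetti, Ji and Caire \cite{WTJC} on correlated files. They cover certain highly symmetric overlaps, including those in which the number of files requested by exactly a set $S$ of caches depends only on $|S|$. Together with \cite{WU}, they also settle the case of at most four caches, two requests per cache and each subfile cached once. For nonuniform popularity and one user per cache, \cite{DD} gives bounds under uncoded prefetching that meet for two users.

This paper makes the following contributions. Here $M$ is the cache size and $t=\Lambda M/N$.
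\begin{itemize}
\item For SC prefetching and field size at least $\Lambda-t$, we prove $\alpha=\kappa$ for all \emph{ordered} demands. Theorem~\ref{thm:ordered} contains \cite[Theorem 1]{KDTR} and the symmetric overlaps just described. For fixed $\Lambda$ and loads that are distinct positive multiples of $N$, almost every demand is ordered (Section~\ref{sec:ordered}).
\item For any popularity and profile, and over large fields, we show that the best error-free average rate under uncoded prefetching lies between an explicit quantity $\Phi$ and $\Phi+\Lambda\sqrt{2^{\Lambda+1}\Phi}$. We give corresponding bounds with errors. For fixed $\Lambda$ and $\Phi\to\infty$, the ratio of the bounds tends to one (Section~\ref{sec:average}).
\item For many caches with $L$ users each, a fixed $N$ divisible by $L$, and $M\le(1-\epsilon)L$, we find the exact optimal length under SC prefetching for almost every demand, using split subfiles and a large field (Section~\ref{sec:many}).
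\item For SC prefetching with $t=1$ and split subfiles, $L$ users per cache, $k=2N/L\ge4$ an integer and $\Lambda\ge\binom k2$, we find the exact peak rate, with errors if the field is large. For odd $k$ it exceeds the bound given by $\alpha$. Thus $\alpha=\kappa$ cannot be extended to all demands (Section~\ref{sec:peak}).
\end{itemize}

We write $[n]=\{1,\ldots,n\}$, and $S+\lambda$ and $S-\lambda$ for the addition and removal of one element. The least length of a linear code over $\Fq$ with dimension $k$ and minimum distance $d$ is $N_q[k,d]$. For real $z$, $\binom zk=z(z-1)\cdots(z-k+1)/k!$.

\section{Preliminaries and Background}
This section fixes the model and collects the bounds used later.

\subsection{Shared Cache Scheme}
The server holds files $X^1,\ldots,X^N$, each consisting of $F$ symbols of $\Fq$. An uncoded prefetching $\mathcal M$ copies at most $MF$ symbols into each cache. Each user is then associated with one cache. We number the caches so that their loads, that is, their numbers of users, satisfy $\mathcal L_1\ge\cdots\ge\mathcal L_\Lambda$. This sequence is the association profile.

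For a demand $\mathbf d\in[N]^K$, let $D_\lambda$ be the set of files requested at cache $\lambda$, and let $S_n=\{\lambda:n\in D_\lambda\}$. For a symbol $x$ of file $n$, put $S(x)=S_n$, and let $T(x)$ be the set of caches that store $x$.

\emph{SC prefetching} \cite{MaN,PUE} has an integer parameter $t=\Lambda M/N$, and we assume $t<\Lambda$ when it is used for the whole library. File $n$ is divided into subfiles $X^n_T$, one for each $t$-subset $T$ of $[\Lambda]$, and $X^n_T$ is stored at the caches in $T$. Each subfile has $r$ symbols, so $F=r\binom\Lambda t$. The setting of \cite{KDTR} is $r=1$.

\subsection{Error Correcting Delivery and Index Coding}
Fix $\mathcal M$ and $\mathbf d$. A $\delta$-error correcting delivery scheme of length $\ell$ maps the library to $\Fq^\ell$, in such a way that every user recovers its file from its cache and the broadcast despite any $\delta$ symbol errors. Its rate is $\ell/F$. Let $\ell^*(\delta)$ be the least length of such a scheme, and $\lin(\delta)$ the least length of a linear one.

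This is an index coding problem whose messages are the symbols. Its \emph{min-rank} is $\kappa=\lin(0)$. A set $B$ of symbols is a \emph{generalized independent set} if, for every nonempty $B'\subseteq B$, some cache requests a symbol of $B'$ and stores no symbol of $B'$. The largest size of such a set is $\alpha$. Dau, Skachek and Chee \cite{DSC} proved that
\begin{equation}\label{eq:dsc}
N_q[\alpha,2\delta+1]\le\lin(\delta)\le N_q[\kappa,2\delta+1],
\end{equation}
where the upper bound is attained by concatenation. If $q\ge\kappa+2\delta$, a Reed--Solomon code gives length $\kappa+2\delta$.

For arbitrary schemes we use the standard bounds
\begin{equation}\label{eq:nonlinear}
\ell^*(0)\ge\alpha,\qquad \ell^*(\delta)\ge\ell^*(0)+2\delta\quad\text{if }\alpha\ge1.
\end{equation}
To see them, call two libraries confusable if they agree on the content of some cache and differ on a file requested there. A scheme corrects $\delta$ errors exactly when it maps confusable libraries to words at distance at least $2\delta+1$. Distinct libraries that vanish outside a generalized independent set are confusable, which gives the first bound. Deleting $2\delta$ coordinates gives the second.

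\section{Generalized Independence Number and Min-rank for Ordered Demands}
\label{sec:ordered}
We sort the symbols according to the caches that either request or store them. For nonempty $G\subseteq[\Lambda]$ and $\lambda\in G$, let
\[
u(G,\lambda)=|\{x: S(x)\cup T(x)=G,\ \lambda\notin T(x)\}|.
\]
For an ordering $\pi$ of the caches, let $\min_\pi G$ be the first element of $G$.

The independent sets used below are the acyclic sets of \cite{WTP,YMA,PUE}. The code is a partition multicast code \cite{BiK,TDN}, and the same grouping appears for symmetric distributed computing in \cite{LMYA}. The point is that, with this grouping, the two bounds differ only in the order of a maximum and a sum.

\begin{thm}\label{thm:bounds}
For every uncoded prefetching and every demand,
\begin{equation}\label{eq:alpha}
\alpha=\max_\pi\sum_G u(G,\textstyle\min_\pi G).
\end{equation}
If $q\ge|S(x)\setminus T(x)|$ for every symbol $x$, then
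\begin{equation}\label{eq:U}
\kappa\le U:=\sum_G\max_{\lambda\in G}u(G,\lambda).
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $B_\pi$ consist of the requested symbols $x$ for which $\min_\pi(S(x)\cup T(x))\notin T(x)$. The sum in \eqref{eq:alpha} is $|B_\pi|$. In a nonempty $B'\subseteq B_\pi$, choose $x$ for which $\lambda=\min_\pi(S(x)\cup T(x))$ is earliest. Cache $\lambda$ requests $x$. If it stored some $x'\in B'$, it would also be the first element of $S(x')\cup T(x')$, contrary to $x'\in B_\pi$. So $B_\pi$ is a generalized independent set.

Conversely, let $B$ be a generalized independent set. Choose a cache that requests a symbol of $B$ and stores none, delete from $B$ all symbols it requests, and repeat until nothing remains. No cache is chosen twice. Let $\pi$ begin with the chosen caches in order. A symbol deleted at step $j$ is requested at the $j$th cache and at no earlier one, and is stored at none of the first $j$. Hence $B\subseteq B_\pi$, which proves \eqref{eq:alpha}.

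For \eqref{eq:U}, fix $G$ with $u=\max_{\lambda\in G}u(G,\lambda)>0$. Process the symbols with $S(x)\cup T(x)=G$ one at a time, giving each a vector $w_x\in\Fq^u$. When $x$ is processed, for each $\lambda\in G\setminus T(x)$ the vectors of the earlier symbols missing at $\lambda$ span a proper subspace. There are at most $q$ such subspaces, and they cover at most $q(q^{u-1}-1)+1<q^u$ vectors. Choose $w_x$ outside all of them.

The server sends $\sum_x xw_x$. For each $\lambda\in G$, the vectors of the symbols missing at $\lambda$ are independent, so cache $\lambda$ recovers the whole group. Every symbol requested at $\lambda$ lies in a group with $\lambda\in G$. Sending all groups therefore serves all users.
\end{IEEEproof}

We will use the following description of $B_\pi$. If the first cache to request file $n$ is the $j$th in $\pi$, then $B_\pi$ contains exactly those symbols of file $n$ that are stored at none of the first $j$ caches. Under SC prefetching, this gives
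\begin{equation}\label{eq:Bsc}
|B_\pi|=r\sum_{j=1}^{\Lambda}\Delta^\pi_j\binom{\Lambda-j}{t},
\end{equation}
where $\Delta_j^\pi$ counts the files first requested at the $j$th cache of $\pi$. We write $\mathrm{id}$ for the ordering $1,\ldots,\Lambda$.

Let $\nu(S)=|\{n:S_n=S\}|$. We call a demand \emph{ordered} if
\[
\nu(S+\lambda)\ge\nu(S+\mu)\quad\text{whenever }\lambda<\mu\text{ and }\lambda,\mu\notin S.
\]

\begin{thm}\label{thm:ordered}
Consider SC prefetching and an ordered demand, and let $q\ge\min\{\Lambda-t,\max_n|S_n|\}$. Then
\[
\alpha=\kappa=r\sum_{j=1}^{\Lambda-t}\Big|D_j\setminus\bigcup_{i<j}D_i\Big|\binom{\Lambda-j}{t},
\]
and $\lin(\delta)=N_q[\alpha,2\delta+1]$. If also $q\ge\alpha+2\delta$, then $\ell^*(\delta)=\lin(\delta)=\alpha+2\delta$.
\end{thm}
\begin{IEEEproof}
For later use, consider any \emph{symmetric} prefetching, meaning that the number of symbols of file $n$ with $T(x)=T$ is a number $a_{n,|T|}$ depending only on $n$ and $|T|$. Let $\lambda<\mu$ lie in $G$, and put $G'=G\setminus\{\lambda,\mu\}$.

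In $u(G,\lambda)-u(G,\mu)$, the symbols missing at both caches cancel. The remaining symbols have $T(x)=T'+\mu$ or $T(x)=T'+\lambda$ with $T'\subseteq G'$. For a file requested at both caches, these two kinds cancel as well. Therefore
\begin{multline}\label{eq:swap}
u(G,\lambda)-u(G,\mu)\\
=\sum_n\sum_{S\subseteq G'}\omega_{n,S}\big(\mathbf 1[S_n=S+\lambda]-\mathbf 1[S_n=S+\mu]\big),
\end{multline}
where $\omega_{n,S}=\sum_{T':\,S\cup T'=G'}a_{n,|T'|+1}\ge0$.

Under SC prefetching $\omega_{n,S}$ does not depend on $n$, so \eqref{eq:swap} is nonnegative for an ordered demand. Every maximum in \eqref{eq:U} is then attained at $\min G$, and
\[
\kappa\le U=|B_{\mathrm{id}}|\le\alpha\le\kappa.
\]
The claims follow from \eqref{eq:Bsc}, \eqref{eq:dsc} and \eqref{eq:nonlinear}.
\end{IEEEproof}

Distinct demands have $\nu(\{\lambda\})=\mathcal L_\lambda$ and $\nu(S)=0$ for $|S|\ge2$. They are ordered and impose no condition on $q$, so we recover \cite[Theorem 1]{KDTR}. Ordered demands remain typical in a regime where distinct demands are exponentially rare or impossible.

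\begin{cor}\label{cor:typical}
Fix $\Lambda$ and $\rho_1>\cdots>\rho_\Lambda>0$. Let $N\to\infty$ with $\mathcal L_\lambda/N\to\rho_\lambda$. Then a fraction $1-e^{-\Omega(N)}$ of the $N^K$ demands is ordered.
\end{cor}
\begin{IEEEproof}
Choose $\mathbf d$ uniformly. A given file is requested at cache $i$ with probability $\theta_i\to1-e^{-\rho_i}$, independently over $i$. Thus $\nu(S+\lambda)-\nu(S+\mu)$ has mean
\[
N(\theta_\lambda-\theta_\mu)\prod_{i\in S}\theta_i\prod_{i\notin S\cup\{\lambda,\mu\}}(1-\theta_i)=\Omega(N).
\]
Changing one of the $K=O(N)$ requests changes this difference by at most $4$. By the bounded differences inequality \cite{BLM}, it falls $s$ below its mean with probability at most $e^{-s^2/(8K)}$. A union bound over $(S,\lambda,\mu)$ finishes the proof.
\end{IEEEproof}

\begin{exmp}
Let $\Lambda=3$, $t=r=1$, $q=2$, $D_1=\{1,2,4\}$, $D_2=\{1,3\}$ and $D_3=\{2,3\}$. This demand is ordered, and $\alpha=3\cdot2+1=7$. The groups give the transmissions
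\begin{align*}
\{1,2\}&:\ X^1_1+X^1_2,\quad X^4_2,\\
\{1,3\}&:\ X^2_1+X^2_3,\quad X^4_3,\\
\{2,3\}&:\ X^3_2+X^3_3,\\
\{1,2,3\}&:\ X^1_3+X^2_2,\quad X^1_3+X^3_1.
\end{align*}
The scheme of \cite{KDTR} uses eight transmissions here. For $\delta=1$, concatenation with an $[11,7,3]_2$ code is an optimal linear scheme.
\end{exmp}

\section{Asymptotically Optimal Average Rate under Uncoded Prefetching}
\label{sec:average}
We now optimize the prefetching as well. Each user independently requests file $n$ with probability $p_n$. As in \cite{PUE}, the prefetching is chosen before the association is known. It may depend on the popularity and on the profile. Define
\[
R^*(\delta)=\min_{\mathcal M}\max_\sigma\ \Ex_{\mathbf d}[\ell^*(\delta)]/F,
\]
where $\mathcal M$ ranges over all uncoded prefetchings and $\sigma$ over the $\Lambda!$ assignments of the loads to the caches. For equal loads the maximum has no effect.

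Put $K_j=\mathcal L_1+\cdots+\mathcal L_j$ and $K_0=0$. For $\tau\in\{0,\ldots,\Lambda\}$, let
\[
c_n(\tau)=\sum_{j=1}^\Lambda\big[(1-p_n)^{K_{j-1}}-(1-p_n)^{K_j}\big]\frac{\binom{\Lambda-j}{\tau}}{\binom\Lambda\tau}.
\]
The bracket is the probability that cache $j$ is the first to request file $n$. Let
\[
\Phi=\min\Big\{\sum_nc_n(\tau_n):\ \sum_n\tau_n=\Lambda M\Big\},
\]
where each $\tau_n$ ranges over $\{0,\ldots,\Lambda\}$.

\begin{thm}\label{thm:average}
Let $\Lambda M$ be an integer, let $\Lambda!$ divide $F$, and let $q\ge NF+2\delta$. For every popularity distribution and every profile,
\[
\Phi+(1-e^{-\Phi})\frac{2\delta}F\le R^*(\delta)\le\Phi+\frac{2\delta}F+\Lambda\sqrt{2^{\Lambda+1}\Phi}.
\]
The upper bound holds with linear delivery. In particular, $R^*(\delta)=(1+o(1))(\Phi+2\delta/F)$ whenever $\Phi/(\Lambda^22^\Lambda)\to\infty$.
\end{thm}
\begin{IEEEproof}
Since $\binom{\Lambda-j}{\tau}/\binom\Lambda\tau=\binom{\Lambda-\tau}{j}/\binom\Lambda j$, the gains $g_{n,\tau}=c_n(\tau-1)-c_n(\tau)$ are nonnegative and nonincreasing in $\tau$. Hence $\Phi$ equals $\sum_nc_n(0)$ minus the sum of the $\Lambda M$ largest gains.

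\emph{Lower bound.} We use the averaging method of \cite{YMA,PUE}. Fix $\mathcal M$, choose $\sigma$ uniformly, and number the caches accordingly. A symbol stored at $\tau$ caches avoids the first $j$ with probability $\binom{\Lambda-j}{\tau}/\binom\Lambda\tau$. If it belongs to file $n$, it therefore lies in $B_{\mathrm{id}}$ with probability $c_n(\tau)$.

For $\tau\ge1$, let $y_{n,\tau}\in[0,1]$ be the fraction of file $n$ stored at $\tau$ or more caches. The memory constraint gives $\sum_{n,\tau}y_{n,\tau}\le\Lambda M$, so
\[
\Ex_{\sigma,\mathbf d}[\alpha]/F\ge\sum_nc_n(0)-\sum_{n,\tau}y_{n,\tau}g_{n,\tau}\ge\Phi.
\]

Let $P$ be the total probability of the $\lfloor M\rfloor$ most popular files. If $\alpha=0$, every user finds its whole file in its cache. This has probability at most $P^K\le e^{-K(1-P)}$. Taking $\tau_n=\Lambda$ for those files, and using $c_n(\tau)\le c_n(0)\le Kp_n$ for the others, shows that $\Phi\le K(1-P)$. Thus $\Pr(\alpha\ge1)\ge1-e^{-\Phi}$, and \eqref{eq:nonlinear} gives the lower bound.

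\emph{Upper bound.} Take a minimizer $(\tau_n)$, and divide file $n$ equally among the $\tau_n$-subsets of caches. This prefetching is symmetric and stores $MF$ symbols per cache.

File $n$ is requested at cache $\lambda$ with probability $\theta_{n,\lambda}=1-(1-p_n)^{\mathcal L_\lambda}$, independently over $\lambda$. These probabilities are nonincreasing in $\lambda$, so \eqref{eq:swap} has nonnegative mean. With $Z_{G,\lambda}=u(G,\lambda)/F$, it follows that
\begin{equation}\label{eq:means}
\sum_G\max_{\lambda\in G}\Ex Z_{G,\lambda}=\Ex|B_{\mathrm{id}}|/F=\Phi.
\end{equation}

It remains to bound the fluctuations of the vector $Z=(Z_{G,\lambda})$. Write $Z=\sum_nf_n(S_n)$, where $f_n(S)$ is the contribution of file $n$ when $S_n=S$. Put $b_n=1-\tau_n/\Lambda$. The entries of $f_n(S)$ lie in $[0,1]$ and sum to $|S|b_n$. Hence, in the Euclidean norm,
\[
\|f_n(S)-f_n(S')\|^2\le\|f_n(S)\|^2+\|f_n(S')\|^2\le2\Lambda b_n.
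\]

Let $Z^{(k)}$ be the vector obtained when user $k$ is removed. It does not depend on that user's request, so the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\[
\sum_{G,\lambda}\operatorname{Var}Z_{G,\lambda}\le\sum_k\Ex\|Z-Z^{(k)}\|^2.
\]
Removing a user changes only the set $S_n$ of its own file, and only if no other user of its cache requests that file. Each pair $(n,\lambda)$ with $n\in D_\lambda$ accounts for at most one such user. Thus
\[
\sum_{G,\lambda}\operatorname{Var}Z_{G,\lambda}\le2\Lambda\sum_{n,\lambda}\theta_{n,\lambda}b_n\le2\Lambda^2\sum_n\theta_{n,1}b_n.
\]
This is at most $2\Lambda^2\Phi$, because $\theta_{n,1}b_n$ is the term $j=1$ of $c_n(\tau_n)$. By \eqref{eq:means} and the Cauchy--Schwarz inequality,
\[
\frac{\Ex U}F\le\Phi+\sum_G\Big(\sum_{\lambda\in G}\operatorname{Var}Z_{G,\lambda}\Big)^{1/2}\le\Phi+\Lambda\sqrt{2^{\Lambda+1}\Phi}.
\]
Finally, $q\ge\Lambda$ and $U\le NF$. So Theorem~\ref{thm:bounds} and a Reed--Solomon code give length at most $U+2\delta$ for every demand.
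\end{IEEEproof}

For uniform popularity and integer $t<\Lambda$, the choice $\tau_n=t$ is a minimizer, and $\Phi\ge N(1-e^{-\mathcal L_1/N})/\Lambda$. So for fixed $\Lambda$, SC prefetching with the above delivery is asymptotically optimal as $N$ and $K$ tend to infinity at any relative speed.

\begin{exmp}
Let $\Lambda=4$, $t=1$ and $\delta=0$, with uniform popularity and $\mathcal L_\lambda/N\to\ln2$. About half of the library is requested at each cache, and
\[
\frac{R^*(0)}N\to\frac14\Big(\frac32+\frac24+\frac18\Big)=\frac{17}{32}.
\]
The delivery of \cite{PUE} gives $24/32$ even after repeated requests within each cache are removed.
\end{exmp}

\section{Optimal Error Correcting Delivery Scheme for Many Caches}
\label{sec:many}
The error term of Theorem~\ref{thm:average} is too large to be useful when there are many caches and few files. For that regime we use a different scheme, which encodes into a tensor product of MDS codes with redundancies $0,\ldots,t$. The pattern of dimensions was suggested by the product construction of supernatural bundles in \cite{ES}. No result from that work is needed.

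\subsection{Tensor Products of MDS Codes}
Fix $L\ge1$ and a finite set $J$. An \emph{MDS code of redundancy $h$ on $J$} is a vector space $E$ with linear maps $\partial_\lambda:E\to\Fq^L$, $\lambda\in J$, such that any $|J|-h$ of the maps together form an isomorphism onto $\Fq^{(|J|-h)L}$. For $G\subseteq J$, put
\[
E(G)=\bigcap_{\lambda\in J\setminus G}\ker\partial_\lambda .
\]
If $|G|\ge h$, then $\dim E(G)=(|G|-h)L$.

We use shortening and puncturing. If $h<|J|$, then $E(J-\lambda)$ is an MDS code of redundancy $h$ on $J-\lambda$. If $h\ge1$, then $E$ itself is an MDS code of redundancy $h-1$ on $J-\lambda$, and its subspace belonging to $G\subseteq J-\lambda$ is $E(G+\lambda)$.

Let $0\le k\le|J|$, and let $E_h$ be an MDS code of redundancy $h$ on $J$ for $0\le h<k$. For a chosen $\lambda\in J$, define the decreasing chain
\[
\Omega_j=\bigotimes_{h<j}E_h(J-\lambda)\otimes\bigotimes_{h\ge j}E_h,\qquad0\le j\le k.
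\]

\begin{lem}\label{lem:tensor}
We have
\begin{equation}\label{eq:decomp}
\bigotimes_hE_h=\bigoplus_{Q\subseteq J,\ |Q|=k}\ \bigotimes_hE_h(Q).
\end{equation}
For $j<k$, applying $\partial_\lambda$ to factor $j$ identifies $\Omega_j/\Omega_{j+1}$ with
\begin{equation}\label{eq:layer}
\bigoplus_{T}\Big(\bigotimes_{h<j}E_h(T)\otimes\Fq^L\otimes\bigotimes_{h>j}E_h(T+\lambda)\Big),
\end{equation}
where $T$ ranges over the $(k-1)$-subsets of $J-\lambda$.
\end{lem}
\begin{IEEEproof}
We use induction on $|J|$, the case of empty $J$ being trivial. The map $\partial_\lambda$ identifies $\Omega_j/\Omega_{j+1}$ with
\[
\bigotimes_{h<j}E_h(J-\lambda)\otimes\Fq^L\otimes\bigotimes_{h>j}E_h.
\]
The factors other than $\Fq^L$ are shortened and punctured codes on $J-\lambda$, of redundancies $0,\ldots,k-2$. Applying \eqref{eq:decomp} to them gives \eqref{eq:layer}.

Equation \eqref{eq:decomp} is immediate for $k\in\{0,|J|\}$. Otherwise, by induction, the summands with $\lambda\notin Q$ span $\Omega_k$. The map $\partial_\lambda$ sends $E_j(T+\lambda)$ onto $\Fq^L$, because its kernel $E_j(T)$ has codimension $L$. So each element of the $T$-summand of \eqref{eq:layer} lifts to an element of $\Omega_j\cap\bigotimes_hE_h(T+\lambda)$. The summands of \eqref{eq:decomp} therefore span $\Omega_0$. Each has dimension $k!L^k$, and $\dim\Omega_0=k!L^k\binom{|J|}{k}$. Hence the sum is direct.
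\end{IEEEproof}

\subsection{General Delivery Phase}
Call a demand \emph{$L$-spread} if the sets $D_\lambda$ can be enlarged to subsets of $[N]$ of size exactly $L$ so that every file lies in at least $t+N/L$ of them.

\begin{thm}\label{thm:spread}
Consider SC prefetching with $(t+1)!L^t$ dividing $r$, and let $q$ be sufficiently large. Every $L$-spread demand satisfies
\begin{equation}\label{eq:spread}
\kappa\le rL\left[\binom\Lambda{t+1}-\binom{\Lambda-N/L}{t+1}\right].
\end{equation}
If moreover $L$ divides $N$ and some $N/L$ of the sets $D_\lambda$ partition $[N]$, then both $\alpha$ and $\kappa$ equal the right side, and $\ell^*(\delta)=\lin(\delta)=\alpha+2\delta$.
\end{thm}
\begin{IEEEproof}
To prove \eqref{eq:spread}, we may take $r=(t+1)!L^t$ and replace the sets $D_\lambda$ by their enlargements. Then $\Lambda\ge|S_n|\ge t+N/L$, so $N\le(\Lambda-t)L$.

\emph{Component codes.} For $0\le h\le t$, let $E_h=\Fq^{(\Lambda-h)L}$, and let $v_{h,1},\ldots,v_{h,N}$ be its first $N$ unit vectors. We choose $L\times(\Lambda-h)L$ matrices $\partial_\lambda$ whose columns indexed by $[N]\setminus D_\lambda$ are zero. All other entries are free. This ensures $v_{h,n}\in E_h(S_n)$. We require that:
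\begin{enumerate}
\item the vectors $\partial_\lambda v_{h,n}$, $n\in D_\lambda$, form a basis of $\Fq^L$ for every $\lambda$;
\item $E_h$ is an MDS code of redundancy $h$ on $[\Lambda]$.
\end{enumerate}

Both conditions say that certain determinants are nonzero. For the first, the determinant is that of a matrix of free entries. For the second, stack any $\Lambda-h$ of the matrices. Column $n\le N$ has at least $(|S_n|-h)L\ge N$ free entries, and every later column is entirely free. We can thus greedily pick free entries in distinct rows, one in each column. So every determinant is a nonzero polynomial, and for large $q$ they can all be made nonzero at once.

\emph{Encoding.} Let $W\subseteq E_0\otimes\cdots\otimes E_t$ be spanned by the tensors of unit vectors that have at least one factor of the form $v_{h,n}$. Then
\[
\dim W=\prod_{h=0}^t(\Lambda-h)L-\prod_{h=0}^t\big((\Lambda-h)L-N\big),
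\]
which is the right side of \eqref{eq:spread}. To each symbol $x$ of $X^n_T$ we assign a vector $w_x$ in
\[
A_{n,T}=W\cap\bigotimes_{h=0}^tE_h(S_n\cup T).
\]
The server sends the coordinates of $\sum_xxw_x\in W$.

\emph{Decoding.} Fix a cache $\lambda$, and use the chain $\Omega_0\supseteq\cdots\supseteq\Omega_{t+1}$ of Lemma~\ref{lem:tensor} with $k=t+1$. If $\lambda$ neither stores nor requests $x$, then $w_x\in\Omega_{t+1}$. After subtracting its stored symbols, the cache can therefore decode provided that:

\smallskip
\noindent$(*_\lambda)$ The vectors assigned to the subfiles $X^n_T$ with $n\in D_\lambda$ and $\lambda\notin T$ are independent modulo $\Omega_{t+1}$.
\smallskip

We first exhibit an assignment satisfying $(*_\lambda)$ for this one cache. For such $(n,T)$ and $0\le j\le t$, let
\[
V_{n,T,j}=\bigotimes_{h<j}E_h(T)\otimes\langle v_{j,n}\rangle\otimes\bigotimes_{h>j}E_h(T+\lambda).
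\]
Since $\lambda\in S_n$, this space lies in $A_{n,T}\cap\Omega_j$. Its dimension is
\[
L^t\prod_{h<j}(t-h)\prod_{h>j}(t+1-h)=t!L^t.
\]
Assign bases of $V_{n,T,0},\ldots,V_{n,T,t}$ to the $r$ symbols of $X^n_T$. For fixed $j$, condition 1) and \eqref{eq:layer} show that the bases of all the $V_{n,T,j}$ together map to a basis of $\Omega_j/\Omega_{j+1}$. This proves $(*_\lambda)$ for this assignment.

Now regard the coordinates of each $w_x$ in a basis of $A_{n,T}$ as variables. For each $\lambda$, we have shown that some minor certifying $(*_\lambda)$ is a nonzero polynomial. The product of these $\Lambda$ minors has degree bounded independently of $q$, so it takes a nonzero value when $q$ is large. One assignment then serves all caches, which proves \eqref{eq:spread}.

\emph{Optimality.} Place the $N/L$ caches of the partition first. By \eqref{eq:Bsc}, $\alpha\ge rL\sum_{j=1}^{N/L}\binom{\Lambda-j}{t}$, and this sum equals the right side of \eqref{eq:spread}. The claim for $\delta$ errors follows from \eqref{eq:dsc} and \eqref{eq:nonlinear}.
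\end{IEEEproof}

\begin{cor}\label{cor:many}
Fix $L$, a multiple $N$ of $L$, and $\epsilon>0$. Let every cache serve $L$ users, let $M\le(1-\epsilon)L$, and let $\Lambda\to\infty$. Then a fraction $1-e^{-\Omega(\Lambda)}$ of all demands satisfies both demand conditions of Theorem~\ref{thm:spread}.
\end{cor}
\begin{IEEEproof}
Choose $\mathbf d$ uniformly. With probability $1-e^{-\Omega(\Lambda)}$, every $L$-subset of $[N]$ occurs among the $D_\lambda$, which supplies a partition. Enlarge each $D_\lambda$ to size $L$ independently and uniformly at random. The number of enlarged sets containing a given file is binomial with mean $\Lambda L/N$, whereas $t\le(1-\epsilon)\Lambda L/N$. A Chernoff bound and a union bound over the files finish the proof.
\end{IEEEproof}

\begin{exmp}
Let $N=6$, $L=2$, $M=3/2$ and $\delta=0$. As $\Lambda\to\infty$, the optimal rate of a typical demand tends to $2\sum_{j=1}^3(3/4)^j\approx3.47$. When every pair of files is requested at some cache, each of the two rounds of \cite{KDTR} involves at least five distinct files. The limiting rate of that scheme is thus at least $2\sum_{j=1}^5(3/4)^j\approx4.58$.
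\end{exmp}

\section{Peak Rate for $t=1$ and a Gap Between $\alpha$ and $\kappa$}
\label{sec:peak}
The bound \eqref{eq:spread} makes sense for fractional $N/L$. We show that it can be optimal there too, even though it exceeds $\alpha$. For $t=1$ it is also attained without the spread condition.

\begin{thm}\label{thm:peak}
Consider SC prefetching with $t=1$, with $L$ users at every cache and $2L$ dividing $r$. Suppose that $k=2N/L$ is an integer, $k\ge4$ and $\Lambda\ge\binom k2$. If $\delta=0$ or $q\ge NF+2\delta$, then
\[
\max_{\mathbf d}\ell^*(\delta)=r\left(N\Lambda-\frac{N(N+L)}{2L}\right)+2\delta,
\]
and a linear scheme attains this length. For odd $k$, it exceeds $\max_{\mathbf d}\alpha+2\delta$ by $rL/8$.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:dsc} and \eqref{eq:nonlinear}, it suffices to treat $\delta=0$.

\emph{Achievability.} We may take $r=2L$. Enlarge each $D_\lambda$ to size $L$, and keep only the $N'\le N$ files in their union. From an $N'\times N'$ matrix $a$ and vectors $b_n\in\Fq^L$, form the library
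\[
X^n_\lambda=\begin{cases}
\big((a_{n,i})_{i\in D_\lambda},\ b_n\big),&n\in D_\lambda,\\
\big((a_{n,i})_{i\in D_\lambda},\ (a_{i,n})_{i\in D_\lambda}\big),&n\notin D_\lambda.
\end{cases}
\]
These libraries form a subspace $C$. File $n$ depends only on $b_n$ and on row $n$ and column $n$ of $a$. All these entries appear in cache $\lambda$ whenever $n\in D_\lambda$. Hence $\dim C=N'(N'+L)$, and a member of $C$ that vanishes on a cache also vanishes on the files requested there.

It therefore suffices to send the coset of the actual library modulo $C$. This takes $2LN'\Lambda-N'(N'+L)$ symbols. Since $2\Lambda\ge k+1$, this number is largest at $N'=N$.

\emph{The value of $\alpha$.} In \eqref{eq:Bsc} we have $\Delta^\pi_j\le L$ and $\sum_j\Delta^\pi_j\le N$. The sum is largest when the early terms are as large as possible, which gives
\[
\max_{\mathbf d}\alpha=rN\Lambda-\frac{rL}8\cdot\begin{cases}k(k+2),&k\text{ even},\\(k+1)^2,&k\text{ odd}.\end{cases}
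\]
The achieved length is $rN\Lambda-rLk(k+2)/8$. This settles even $k$, and shows that the difference is $rL/8$ for odd $k$.

\emph{Converse for odd $k$.} Divide the files into bundles $Y_1,\ldots,Y_k$ of $L/2$ files each. Take a demand in which every pair of bundles is requested at some cache. Let the library be uniformly random, let $\mathbf y$ be the broadcast, and measure entropy in units of $rL/2$ symbols. Each bundle has entropy $\Lambda$, and each cache stores one unit of each bundle.

For $i=7,9,\ldots,k$, the cache requesting $Y_{i-1}$ and $Y_i$ gives
\begin{equation}\label{eq:chain}
H(Y_{i-1},Y_i\mid\mathbf y,Y_{i+1},\ldots,Y_k)\le i.
\end{equation}
Let $\bar H$ denote entropy conditioned on $(\mathbf y,Y_6,\ldots,Y_k)$. Let $H_i$ be the average of $\bar H$ over the $i$-subsets of $\{Y_1,\ldots,Y_5\}$.

Consider the cache requesting $Y_1$ and $Y_2$. Let $z_i$ be its part of $Y_i$, and put $z=(z_1,\ldots,z_5)$. Then $\bar H(Y_1Y_2|z)=0$. Consequently $\bar H(Y_1Y_2)\le5$, $\bar H(Y_1Y_2|Y_3)\le4$ and $\bar H(Y_1Y_2|Y_3Y_4Y_5)\le2$. Averaging over all relabelings of the five bundles yields
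\begin{equation}\label{eq:easy}
H_2\le5,\qquad H_3\le H_1+4,\qquad H_5\le H_3+2.
\end{equation}

Since $z_i$ is a function of $Y_i$, the same cache also satisfies
\begin{align*}
\bar H(Y_2|Y_1Y_3)&\le\bar H(z)-\bar H(Y_1z_3),\\
\bar H(Y_2|Y_1Y_4)&\le\bar H(z)-\bar H(Y_1z_4),\\
\bar H(Y_1|Y_3Y_4)&\le\bar H(Y_1z_3z_4)-\bar H(z_3z_4).
\end{align*}
By submodularity,
\[
\bar H(Y_1z_3)+\bar H(Y_1z_4)\ge\bar H(Y_1)+\bar H(Y_1z_3z_4).
\]
So the three right sides sum to at most
\[
\bar H(z)+\bar H(z|z_3z_4)-\bar H(Y_1)\le8-\bar H(Y_1).
\]
Averaging gives $3(H_3-H_2)\le8-H_1$. Together with \eqref{eq:easy}, this yields $4H_3\le12+3H_2\le27$, and hence $H_5\le35/4$.

Adding the bounds \eqref{eq:chain}, we obtain $H(Y_1,\ldots,Y_k|\mathbf y)\le k(k+2)/4$. Therefore $H(\mathbf y)\ge k\Lambda-k(k+2)/4$ units, which is the achieved length.
\end{IEEEproof}

\begin{exmp}
Let ten caches request the ten pairs of five files, with $t=1$ and $r=4$. Then $\alpha=164$, while $\kappa=\ell^*(0)=165$ over every field.
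\end{exmp}

\section{Conclusion}
The equality $\alpha=\kappa$, and with it the optimality of concatenation, extends from distinct demands to almost all demands in the regimes of Corollaries~\ref{cor:typical} and~\ref{cor:many}, under the stated conditions on the field and the subfile size. It does not extend to all demands. For a fixed number of caches and large fields, Theorem~\ref{thm:average} gives the asymptotically optimal average rate under uncoded prefetching for any popularity and profile. We have not determined $\kappa$ for every demand, nor the peak rate for all $N<K$, nor the average rate between the two regimes.

\end{document}
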